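\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Finite-Time Turnpike Theorem for Exactly Controllable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Consider a linear system in a Hilbert space that is exactly controllable in time $t_0<T$, and a desired state that a constant control can hold. The objective function is a quadratic control cost plus $\gamma$ times the largest distance to the desired state on $[t_0,T]$. Gugat, Schuster and Zuazua proved that for large $\gamma$ the optimal state equals the desired state on all of $[t_0,T]$. We deduce this theorem from the triangle inequality and the factorization of a difference of two squares, with no optimality condition and no auxiliary penalized problem. The same argument gives their results for nodal profile controllable systems and for an $L^1$ tracking term with a singular weight. Their formula for scalar equations is verified by one integration by parts.
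\end{abstract}

\section{Introduction}

An optimal control problem has a turnpike if its solutions spend most of a long time horizon near a steady state. Surveys are given in \cite{FG}, \cite{GeZ} and \cite{TZ}. For suitable objective functions the steady state is attained after a finite time. This is shown in \cite{EG} for the controls of neural differential equations with an $L^1$ control cost, and in \cite{WCM} for finite-dimensional linear systems with homogeneous costs.

For linear systems in Hilbert spaces, finite-time turnpike theorems were obtained by Gugat, Schuster and Zuazua \cite{GSZ}. Their main result, \cite[Theorem 2]{GSZ}, concerns exactly controllable systems and a $\max$-norm tracking term. Its proof builds on the exact penalization of terminal constraints by Gugat and Zuazua \cite{GZ}. A minimizer is produced by the direct method, and a second problem is introduced that penalizes the state at the single time $t_0$. The optimality condition of that problem is tested with a suitable control, and finally the two optimal values are compared.

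Exact penalization goes back to Eremin \cite{Er} and Zangwill \cite{Za}. It is usually derived, as in Clarke's principle \cite[Proposition 2.4.3]{Cl}, from Lipschitz continuity of the cost and an error bound, that is, an estimate of the distance to the feasible set by the penalty term. Terminal constraints are treated with error bounds in \cite{Do} and, in discrete time, in \cite{PKFY}. Burke \cite{Bu} showed that exactness is equivalent to calmness, a one-sided Lipschitz estimate for the optimal value. Clarke's principle does not apply directly to the $\max$-norm problem: the cost is Lipschitz only on bounded sets, and the error bound fails even for $x'=u$ (Example \ref{ex:integrator}).

In this paper we compare three numbers. Let $m$ be the least norm of a control that keeps the state at the target on $[t_0,T]$, where controls are measured from the holding control. Take any control, with norm $a$ and tracking error $r$. Correct it before $t_0$ and replace it by the holding control after $t_0$. This gives $m\le a+C_1r$, where $C_1$ is the controllability constant. So if $a<m$, the saving in control cost is
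\[
\tfrac12(m^2-a^2)=\tfrac12(m+a)(m-a)<C_1m\,r,
\]
which does not cover the penalty $\gamma r$ when $\gamma\ge C_1m$. This is the whole argument. It also identifies the optimal control, so existence and uniqueness reduce to the projection theorem.

The inequality $m\le a+C_1r$ is a calmness estimate in the sense just described, and we claim no new principle of exact penalization. Correcting controls occur in \cite{GZ}, \cite{Do} and \cite{GSZ}, and the switch to the holding control occurs in \cite{GSZ}. Our contribution is the observation that these two operations, applied to norms, settle the tracking problem at once.

The paper is organized as follows. Our Theorems 1--4 correspond to Theorems 1--4 of \cite{GSZ}. Section \ref{sec:ode} deals with scalar equations and is not used later. Section \ref{sec:hilbert} contains the main proof, which consists of Lemma \ref{lem} and the proof of Theorem \ref{thm:max}. There we also apply the lemma to nodal profiles and to the singular weight. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

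\section{Problems with a scalar ordinary differential equation}
\label{sec:ode}

We write $s_+=\max\{s,0\}$. For $\gamma>0$, the objective function of this section is
\[
J(u)=\int_0^T \left(\tfrac12u(t)^2+|u(t)|+\gamma\,|y(t)|\right)dt,\qquad u\in L^2(0,T),
\]
where $y$ is the state generated by $u$.

\begin{example}
\label{ex:first}
Let $y'=y+{\rm e}^tu$ and $y(0)=-1$, with $y(T)$ free. Let $t_0>0$ solve $(t_0-1){\rm e}^{t_0}=1/\gamma-1$, and suppose that $\gamma{\rm e}^T\ge1+\gamma{\rm e}^{t_0}$. Then $\gamma({\rm e}^{t_0}-{\rm e}^t)_+$ is the only minimizer of $J$. Its state is nonpositive and vanishes on $[t_0,T]$. This is \cite[Lemma 1]{GSZ}; we recover it after Theorem \ref{thm:ode}.
\end{example}

\subsection{Equations with variable coefficients}

Let $f$ and $g$ be continuous on $[0,T]$ with $g>0$, and let $\alpha<0$. The problem is
\[
{\bf (OC)}_T\quad
\left\{
\begin{array}{l}
\min\limits_{u\in L^2(0,T)}J(u)\quad\mbox{subject to}\\[2mm]
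y'=fy+gu,\quad y(0)=\alpha,\quad y(T)=0.
\end{array}
\right.
\]
Put $F(t)=\exp\int_0^tf(s)\,ds$, $H(t)=\int_0^tF(s)\,ds$ and $b=g/F$. The state equation then reads $(y/F)'=bu$.

\begin{theorem}
\label{thm:ode}
Let $\hat u=\big(b\,(\lambda-\gamma H)-1\big)_+$, with $\lambda>0$ such that $\int_0^Tb\hat u\,dt=-\alpha$. Then $\hat u$ is the only solution of ${\bf (OC)}_T$. If $\lambda\le\gamma H(T)$, this remains true without the constraint $y(T)=0$.
\end{theorem}

\noindent{\bf Proof.}
Such a $\lambda$ exists, because $\int_0^Tb\hat u\,dt$ is continuous in $\lambda$, vanishes at $\lambda=0$ and tends to infinity with $\lambda$. Put $q=(\lambda-\gamma H)_+$, so that $\hat u=(bq-1)_+$. Let $\tau$ be the last time in $[0,T]$ with $\gamma H(\tau)\le\lambda$. In both versions of the problem $q(T)y(T)=0$ for every feasible $u$, hence
\[
\int_0^Tbqu\,dt=\int_0^Tq\,(y/F)'\,dt=-\lambda\alpha+\gamma\int_0^\tau y\,dt.
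\]
It follows that
\[
J(u)=-\lambda\alpha+\int_0^T\left(\tfrac12u^2+|u|-bqu\right)dt
+\gamma\left[\int_0^T|y|\,dt+\int_0^\tau y\,dt\right].
\]
For $p\ge0$, the only minimizer of $s\mapsto\frac12s^2+|s|-ps$ is $(p-1)_+$. So $\hat u$ is the only minimizer of the first integral. The bracket is nonnegative, and it remains to see that it vanishes for the state $\hat y$ of $\hat u$. The function $\hat y/F$ is nondecreasing, is constant on $[\tau,T]$, and is zero at $T$ by the choice of $\lambda$. Thus $\hat u$ is feasible, $\hat y\le0$, and $\hat y=0$ on $[\tau,T]$, as required. $\Box$

\medskip

This is the usual sufficiency argument with a multiplier, see \cite{Ma}. Cutting the multiplier off at zero makes it unnecessary to discuss the signs of competing controls and states.

In Example \ref{ex:first} we have $b=1$ and $H={\rm e}^t-1$. The value $\lambda=1+\gamma({\rm e}^{t_0}-1)$ gives $\hat u=\gamma({\rm e}^{t_0}-{\rm e}^t)_+$. The two hypotheses of the example say that $\int_0^T\hat u\,dt=1$ and $\lambda\le\gamma H(T)$, so its claims follow.

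\begin{remark}
For every $t_1\in(0,T)$, the optimal state vanishes on $[t_1,T]$ as soon as
\[
\gamma\int_0^{t_1}b^2\,\big(H(t_1)-H\big)\,dt\ \ge\ -\alpha+\int_0^{t_1}b\,dt.
\]
Indeed, $-\alpha\ge\int_0^{t_1}b\,\big(b(\lambda-\gamma H)-1\big)\,dt$ then forces $\lambda\le\gamma H(t_1)$, that is, $\tau\le t_1$.
\end{remark}

\section{Results for linear systems in Hilbert spaces}
\label{sec:hilbert}

Let $X$ and $U$ be Hilbert spaces, let $-A$ generate a strongly continuous semigroup on $X$, and let $B$ be an admissible control operator. Fix $0<t_0<T$ and $x_0\in X$. For $u\in L^2(0,T;U)$, the system
\begin{equation}
\label{sys}
x'+Ax=Bu,\qquad x(0)=x_0
\end{equation}
has a unique mild solution $x_u\in C([0,T];X)$, and each $x_u(t)$ depends linearly and continuously on $x_0$ and $u|_{(0,t)}$; see \cite[Section 4.2]{TW}. A norm without subscript is that of $L^2(0,T;U)$.

As in \cite{GSZ}, the desired state $x_d\in X$ is assumed throughout to be {\em holdable} by a constant control $u_d\in U$: if $x_u(t_0)=x_d$ and $u=u_d$ on $(t_0,T)$, then $x_u=x_d$ on $[t_0,T]$.

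The three problems below differ only in their tracking term $\rho$. The following lemma serves for all of them.

\begin{lemma}
\label{lem}
Let $\rho:L^2(0,T;U)\to[0,\infty]$ have a nonempty zero set $E$, and put $m=\inf_{w\in E}\|w-u_d\|$. Suppose that for some $C\ge0$
\begin{equation}
\label{key}
m\le\|u-u_d\|+C\rho(u)\qquad\mbox{whenever }\rho(u)<\infty.
\end{equation}
If $\gamma>0$ and $\gamma\ge Cm$, then the minimizers of $J(u)=\frac12\|u-u_d\|^2+\gamma\rho(u)$ are exactly the points of $E$ nearest to $u_d$.
\end{lemma}

\noindent{\bf Proof.}
On $E$ we have $J(u)=\frac12\|u-u_d\|^2$, with infimum $\frac12m^2$. So it suffices to show that $J(u)>\frac12m^2$ for $u\notin E$. If this fails, then $a=\|u-u_d\|$ and $r=\rho(u)>0$ satisfy $a^2+2\gamma r\le m^2$. Hence $r<\infty$, $a<m$ and
\[
2\gamma r\le(m+a)(m-a)<2m\,(m-a)\le2Cm\,r,
\]
contrary to $\gamma\ge Cm$. $\Box$

\subsection{Exact controllability and the cheapest exact control}
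\label{sec:exact}

The system is {\em exactly controllable} in time $t_0$ with constant $C_1$ if any initial state $\xi_0\in X$ can be steered to any $\xi_1\in X$ at time $t_0$ by a control $v$ with
\begin{equation}
\label{exact}
\|v\|_{L^2(0,t_0;U)}\le C_1\left(\|\xi_0\|_X+\|\xi_1\|_X\right).
\end{equation}
In that case the set
\[
E=\{u\in L^2(0,T;U):\ x_u(t)=x_d\ \mbox{ for all }t\in[t_0,T]\}
\]
is nonempty, since we can steer $x_0$ to $x_d$ and continue with $u_d$. Whenever $E$ is nonempty, it is a closed affine subspace, so it has a unique point $\hat u$ nearest to $u_d$. We put $m=\|\hat u-u_d\|$.

\subsection{The problem with a $\max$-norm tracking term}

For $\gamma>0$, consider
\[
{\bf P}(T,\gamma)\qquad
\min_{u\in L^2(0,T;U)}\ \tfrac12\|u-u_d\|^2+\gamma\max_{t\in[t_0,T]}\|x_u(t)-x_d\|_X.
\]
The main theorem says that above an explicit weight the tracking term of the solution is zero.

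\begin{theorem}
\label{thm:max}
Let (\ref{sys}) be exactly controllable in time $t_0<T$ with constant $C_1$, and let $x_d$ be holdable. If $\gamma>0$ and $\gamma\ge C_1m$, then $\hat u$ is the unique solution of ${\bf P}(T,\gamma)$. In particular, the optimal state equals $x_d$ at every $t\in[t_0,T]$.
\end{theorem}

\noindent{\bf Proof.}
The zero set of $\rho(u)=\max_{t\in[t_0,T]}\|x_u(t)-x_d\|_X$ is $E$. Given $u$, use (\ref{exact}) to steer $0$ to $x_d-x_u(t_0)$ by a control $v$ with $\|v\|_{L^2(0,t_0;U)}\le C_1\rho(u)$. By linearity, $u+v$ steers $x_0$ to $x_d$ at time $t_0$. Continued by $u_d$ on $(t_0,T)$, it belongs to $E$. Therefore
\[
m\le\|u+v-u_d\|_{L^2(0,t_0;U)}\le\|u-u_d\|+C_1\rho(u).
\]
This is (\ref{key}), and Lemma \ref{lem} applies. $\Box$

\begin{remark}
The proof in \cite{GSZ} requires $\gamma>C_1\|u_{\rm exact}-u_d\|_{L^2(0,t_0;U)}$, where $u_{\rm exact}$ steers $x_0$ to $x_d$ at time $t_0$. This norm is at least $m$, so Theorem \ref{thm:max} covers all these weights. Moreover $\hat u=u_d$ on $(t_0,T)$, since otherwise switching to $u_d$ would give a nearer point of $E$. Thus $\hat u$ is the cheapest transfer from $x_0$ to $x_d$ in time $t_0$, continued by $u_d$, and $C_1m$ does not depend on $T$.
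\end{remark}

\subsection{The problem with a nodal profile}

Here only an output of the system, such as a boundary trace, is to be tracked; see \cite{GHS} for the origin of this question in gas networks. Let $Z$ be a Hilbert space and $Y=L^2(t_0,T;Z)$. Let $\Pi$ be a linear map into $Y$, defined on $L^2(0,T;X)$ or on a subspace that contains all trajectories and the constant $x_d$.

The system is {\em nodal profile exactly controllable} with constant $C_1$ if, for any initial state $\xi_0\in X$ and any $z\in Y$, some control $v$ with $\|v\|\le C_1(\|\xi_0\|_X+\|z\|_Y)$ generates a trajectory $x$ with $\Pi x=z$. Then $E_\Pi=\{u:\Pi x_u=\Pi x_d\}$ is nonempty, and we put $m_\Pi=\inf_{w\in E_\Pi}\|w-u_d\|$. Consider
\[
{\bf S}(T,\gamma)\qquad
\min_{u\in L^2(0,T;U)}\ \tfrac12\|u-u_d\|^2+\gamma\,\|\Pi x_u-\Pi x_d\|_Y.
\]

\begin{theorem}
\label{thm:nodal}
Let (\ref{sys}) be nodal profile exactly controllable with constant $C_1$. If $\gamma>0$ and $\gamma\ge C_1m_\Pi$, then every solution $u$ of ${\bf S}(T,\gamma)$ satisfies $\Pi x_u=\Pi x_d$ in $L^2(t_0,T;Z)$. If in addition $u\mapsto\Pi x_u$ is continuous, there is exactly one solution.
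\end{theorem}

\noindent{\bf Proof.}
Let $\rho(u)=\|\Pi x_u-\Pi x_d\|_Y$. Given $u$, choose $v$ with $\|v\|\le C_1\rho(u)$ that produces the profile $\Pi x_d-\Pi x_u$ from the initial state $0$. Then $u+v\in E_\Pi$, so $m_\Pi\le\|u-u_d\|+C_1\rho(u)$. By Lemma \ref{lem}, the solutions are the points of $E_\Pi$ nearest to $u_d$. Under the continuity assumption, $E_\Pi$ is a closed affine subspace and has exactly one such point. $\Box$

\begin{remark}
\label{rem:nodal}
The continuity assumption is used tacitly in the existence argument of \cite{GSZ}. The threshold in \cite[Theorem 3]{GSZ} has the form $C_1\|w-u_d\|_{L^2(0,t_0;U)}$, where $w$ is a control that attains the profile. If $w$ is continued by $u_d$ after $t_0$, this number is at least $C_1m_\Pi$, and Theorem \ref{thm:nodal} applies. For a general $w\in E_\Pi$ the norm must be taken over $(0,T)$, as it is in the last step of the proof in \cite{GSZ}; see Example \ref{ex:transport}. That threshold is again at least $C_1m_\Pi$.
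\end{remark}

\subsection{The problem with a singularly weighted $L^1$ tracking term}

The last problem is
\[
{\bf R}(T,\gamma)\qquad
\min_{u\in L^2(0,T;U)}\ \tfrac12\|u-u_d\|^2+\gamma\int_{t_0}^T\frac{\|x_u(s)-x_d\|_X}{s-t_0}\,ds.
\]
It is the case $C=0$ of the lemma. The role of the singularity is the same as in \cite{GSZ}.

\begin{theorem}
\label{thm:singular}
Let $x_d$ be holdable and reachable from $x_0$ at time $t_0<T$; the latter holds if (\ref{sys}) is exactly controllable in time $t_0$. Then for every $\gamma>0$, the control $\hat u$ of Section \ref{sec:exact} is the unique solution of ${\bf R}(T,\gamma)$. In particular, the optimal state equals $x_d$ on $[t_0,T]$.
\end{theorem}

\noindent{\bf Proof.}
Let $\rho(u)$ be the integral. Since $x_u$ is continuous, the zero set of $\rho$ is the nonempty set $E$, and $\rho(u)<\infty$ implies $x_u(t_0)=x_d$. In that case, replacing $u$ by $u_d$ on $(t_0,T)$ gives a point of $E$, so $m\le\|u-u_d\|$. Now apply Lemma \ref{lem} with $C=0$. $\Box$

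\section{Examples}
\label{sec:examples}

The first example shows that the threshold $C_1m$ in Theorem \ref{thm:max} cannot be lowered in general, and that (\ref{key}) cannot be strengthened to an error bound.

\begin{example}
\label{ex:integrator}
Let $X=U=\mathbb R$, $x'=u$, $x_0=1$ and $x_d=u_d=0$. Constant controls are the cheapest ones on $(0,t_0)$, so we can take $C_1=t_0^{-1/2}$, and $m=t_0^{-1/2}$. Suppose that $0<\gamma<C_1m=1/t_0$, and put $\theta=1-\gamma t_0$. The control equal to $-\gamma$ before $t_0$ and to $0$ afterwards has the objective value
\[
\tfrac12\gamma^2t_0+\gamma\theta=\frac{1-\theta^2}{2t_0}<\tfrac12m^2.
\]
So no point of $E$ solves ${\bf P}(T,\gamma)$.

Next fix $\varepsilon>0$. Let $u_n=\hat u$ before $t_0$ and $u_n(t)=\varepsilon\cos\big(n(t-t_0)\big)$ afterwards. The $\max$-norm tracking term satisfies $\rho(u_n)\le\varepsilon/n$. All points of $E$ vanish on $(t_0,T)$, so ${\rm dist}(u_n,E)\to\varepsilon\sqrt{(T-t_0)/2}$. Hence no estimate ${\rm dist}(u,E)\le C\rho(u)$ holds in any neighborhood of $\hat u$.
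\end{example}

For a vibrating string with Neumann control, a system studied in \cite{GTZ}, the threshold can also be computed.

\begin{example}
Let $y_{tt}=y_{\xi\xi}$ for $\xi\in(0,1)$, with $y(t,0)=0$ and $y_\xi(t,1)=u(t)$. The state $x=(y,y_t)$ has the norm given by $\|x\|_X^2=\int_0^1(y_\xi^2+y_t^2)\,d\xi$. With d'Alembert's formula $y=\phi(t+\xi)-\phi(t-\xi)$, the state at time $t$ corresponds bijectively to $\phi'\in L^2(t-1,t+1)$, and
\[
\|x(t)\|_X=\sqrt2\,\|\phi'\|_{L^2(t-1,t+1)},\qquad u(t)=\phi'(t+1)+\phi'(t-1).
\]
The states at times $0$ and $t_0=2$ can therefore be prescribed independently, and they determine $u$ on $(0,2)$. We get $C_1=1/\sqrt2$ and, for $x_d=0$ and $u_d=0$, $m=\|x_0\|_X/\sqrt2$. By Theorem \ref{thm:max}, for $T>2$ and every positive $\gamma\ge\frac12\|x_0\|_X$, the optimally controlled string is at rest on $[2,T]$.
\end{example}

The last example explains the choice of the time interval in Remark \ref{rem:nodal}.

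\begin{example}
\label{ex:transport}
Let $x_t+x_\xi=0$ for $\xi\in(0,1)$, with $x(t,0)=u(t)$, $X=L^2(0,1)$ and $t_0<T<1$. Take the profile
\[
\Pi x(t)=x(t,0)+x(t,1)=u(t)+x_0(1-t).
\]
The system is nodal profile exactly controllable with $C_1=1$. For $x_0\equiv1$, $x_d=0$ and $u_d=0$, the set $E_\Pi$ consists of the controls equal to $-1$ on $(t_0,T)$. One of them vanishes on $(0,t_0)$, so a threshold measured on $(0,t_0)$ would be zero. But for $\gamma<\frac12\sqrt{T-t_0}$ the control $u=0$ has the value $\gamma\sqrt{T-t_0}<\frac12(T-t_0)=\frac12m_\Pi^2$. Then no point of $E_\Pi$ solves ${\bf S}(T,\gamma)$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

For an exactly controllable linear system with a holdable target, accepting a $\max$-norm tracking error $r$ lowers the norm of the control by at most $C_1r$. It therefore lowers the control cost by at most $C_1m\,r$, and this is why the turnpike is reached exactly for large weights. The same comparison handles nodal profile controllable systems and the singular $L^1$ weight. It uses neither convexity nor differentiability of the tracking term.

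\begin{thebibliography}{99}

\bibitem{Bu}
J.~V. Burke, Calmness and exact penalization, SIAM J. Control Optim. 29 (1991), 493--497.

\bibitem{Cl}
F.~H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

\bibitem{Do}
M.~V. Dolgopolik, Exact penalty functions for optimal control problems II: Exact penalisation of terminal and pointwise state constraints, arXiv:1909.09886.

\bibitem{Er}
I.~I. Eremin, The penalty method in convex programming, Soviet Math. Dokl. 8 (1966), 459--462.

\bibitem{EG}
C. Esteve-Yag\"ue, B. Geshkovski, Sparsity in long-time control of neural ODEs, arXiv:2102.13566.

\bibitem{FG}
T. Faulwasser, L. Gr\"une, Turnpike properties in optimal control: An overview of discrete-time and continuous-time results, arXiv:2011.13670.

\bibitem{GeZ}
B. Geshkovski, E. Zuazua, Turnpike in optimal control of PDEs, ResNets, and beyond, arXiv:2202.04097.

\bibitem{GHS}
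M. Gugat, M. Herty, V. Schleper, Flow control in gas networks: Exact controllability to a given demand, Math. Methods Appl. Sci. 34 (2011), 745--757.

\bibitem{GSZ}
M. Gugat, M. Schuster, E. Zuazua, The finite-time turnpike phenomenon for optimal control problems: Stabilization by non-smooth tracking terms, in: G. Sklyar, A. Zuyev (eds.), Stabilization of Distributed Parameter Systems: Design Methods and Applications, SEMA SIMAI Springer Series, Springer, 2021; arXiv:2006.07051.

\bibitem{GTZ}
M. Gugat, E. Tr\'elat, E. Zuazua, Optimal Neumann control for the 1D wave equation: Finite horizon, infinite horizon, boundary tracking terms and the turnpike property, arXiv:1505.05017.

\bibitem{GZ}
M. Gugat, E. Zuazua, Exact penalization of terminal constraints for optimal control problems, Optimal Control Appl. Methods 37 (2016), doi:10.1002/oca.2238.

\bibitem{Ma}
O.~L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, SIAM J. Control 4 (1966), 139--152.

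\bibitem{PKFY}
J.-W. Peng, R. Kasimbeyli, F. Flores-Baz\'an, J.-C. Yao, Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844.

\bibitem{TZ}
E. Tr\'elat, E. Zuazua, Turnpike in optimal control and beyond: A survey, arXiv:2503.20342.

\bibitem{TW}
M. Tucsnak, G. Weiss, Observation and Control for Operator Semigroups, Birkh\"auser, Basel, 2009.

\bibitem{WCM}
W. Weng, Y. Chitour, P. Mason, Finite-time stabilization of linear systems via optimal control, arXiv:2607.22191.

\bibitem{Za}
W.~I. Zangwill, Non-linear programming via penalty functions, Management Sci. 13 (1967), 344--358.

\end{thebibliography}

\end{document}
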